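\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\avg}{avg}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ii}{\mathrm i}
\newcommand{\mm}{\mathbf m}
\newcommand{\Elast}{\mathcal E_{\rm last}}
\newcommand{\Ebest}{\mathcal E_{\rm best}}

\title{Sharp KKT Residual Bounds for ADMM Restarted from Ergodic Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restarting from the equal-weight ergodic average is a standard way to
speed up ADMM and primal--dual methods, but its known benefits rest on
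error bounds. We determine its worst-case Karush--Kuhn--Tucker (KKT)
residual on general two-block convex problems. After $K$ iterations with
a fixed restart period $m$, the best computed average has residual
$\Theta((mK)^{-1/2}+m^{1/2}K^{-1})$, which is $\Theta(K^{-3/4})$ for the
best period. The last average has residual $\Theta(K^{-1/2})$ for every
period. No nondecreasing schedule of periods improves either exponent,
even on polyhedral problems. In contrast, an explicit schedule of
shrinking periods gives the optimal $O(K^{-1})$ residual at the last
average. For a predetermined schedule to reach this rate,
$\Theta(\log K)$ restarts are necessary and sufficient. The upper bounds
follow from a rigidity property of iterated Ces\`aro means of
nonexpansive maps.
\end{abstract}

\section{Introduction}

Let $f$ and $g$ be proper closed convex functions on Euclidean spaces
$\mathcal Y$ and $\mathcal Z$. Given linear maps $B_1,B_2$ into a
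Euclidean space $\mathcal X$ and a vector $c\in\mathcal X$, we study
\begin{equation}
\label{eq:model}
    \min_{y\in\mathcal Y,\,z\in\mathcal Z}
    \{f(y)+g(z)\mid B_1y+B_2z=c\}.
\end{equation}
The KKT points of \eqref{eq:model} are the zeros $w=(y,z,x)$ of the
residual
\begin{equation}
\label{eq:residual}
    \mathcal R(w):=
    \begin{pmatrix}
        y-\prox_f(y-B_1^*x)\\
        z-\prox_g(z-B_2^*x)\\
        c-B_1y-B_2z
    \end{pmatrix}.
\end{equation}
Fix $\sigma>0$ and put
\[
    \mathcal L_\sigma(y,z;x):=f(y)+g(z)+\ip{x}{B_1y+B_2z-c}
    +\frac\sigma2\norm{B_1y+B_2z-c}^2.
\]
One sweep $\mathcal S:w\mapsto w^+$ of the alternating direction method
of multipliers (ADMM) with unit step length is
\begin{equation}
\label{eq:sweep}
\left\{
\begin{aligned}
    z^+&=\operatorname*{argmin}_{z'}\mathcal L_\sigma(y,z';x),\\
    x^+&=x+\sigma(B_1y+B_2z^+-c),\\
    y^+&=\operatorname*{argmin}_{y'}\mathcal L_\sigma(y',z^+;x^+).
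\end{aligned}
\right.
\end{equation}
Our only standing assumptions are that a KKT point $w^\star$ exists and
that the two subproblems always have unique solutions.

Monteiro and Svaiter \cite{MS} proved that the ergodic average of $K$
sweeps carries an $\varepsilon$-KKT certificate of size $O(K^{-1})$.
Davis and Yin \cite{DY} obtained the same rate for its objective error
and infeasibility. Chen, Sun, Yuan, Zhang, and Zhao \cite{Chen26}
recently showed that this rate does not extend to \eqref{eq:residual}. On
their horizon-dependent instances,
\begin{equation}
\label{eq:source}
    \norm{\mathcal R(\mathcal S^Kw^0)}=\Omega(K^{-1/2}),
    \qquad
    \Bigl\lVert\mathcal R\Bigl(\frac1K\sum_{t=1}^K\mathcal S^tw^0\Bigr)
    \Bigr\rVert=\Omega(K^{-1/2}).
\end{equation}
Halpern-accelerated ADMM does achieve $O(K^{-1})$ \cite{Sun}, and this
order is optimal for nonexpansive fixed-point problems \cite{Lieder,PR}.

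In practice, ergodic methods are restarted. A \emph{schedule} is a list
$\mm=(m_1,\dots,m_n)$ of positive integers. Its $i$th \emph{epoch}
performs $m_i$ sweeps and restarts from their average:
\begin{equation}
\label{eq:restart}
    w^i:=\frac1{m_i}\sum_{t=1}^{m_i}\mathcal S^tw^{i-1},
    \qquad i=1,\dots,n.
\end{equation}
The cost is $|\mm|:=\sum_im_i$ sweeps. The same device, applied to the
primal--dual hybrid gradient method (PDHG), underlies the solver PDLP
\cite{PDLP}. Restarted averaging converges linearly under sharpness of
the normalized duality gap \cite{AHLL} or a quadratic error bound on the
smoothed gap \cite{Fercoq}; see \cite{DLY} for local results on conic
programs. Chen et al.\ \cite{Chen25} observed large gains from restarting
the ergodic Peaceman--Rachford method and asked for an explanation. To
our knowledge, no KKT residual exponent better than $1/2$ has been proved
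for \eqref{eq:restart} without a regularity assumption. Thus
\eqref{eq:source} leaves open whether Halpern acceleration outperforms
ergodic ADMM once restarts are allowed.

We show that the answer depends on the schedule. The worst-case KKT
residuals after $K$ sweeps are as follows.
\begin{enumerate}
\item[(a)] With a fixed period $m$, the last and the best of the averages
$w^1,\dots,w^n$ have residuals
\begin{equation}
\label{eq:intro-fixed}
    \Theta\Bigl(\frac1{\sqrt K}\Bigr)
    \qquad\text{and}\qquad
    \Theta\Bigl(\frac1{\sqrt{mK}}+\frac{\sqrt m}K\Bigr),
\end{equation}
respectively. The two bounds in \eqref{eq:source} are the cases $m=1$ and
$m=K$.
\item[(b)] Over all nondecreasing schedules, the optimal rates are
$\Theta(K^{-1/2})$ for the last average and $\Theta(K^{-3/4})$ for the
best average. In particular, fixed-frequency and doubling restarts are
polynomially slower than Halpern acceleration.
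\item[(c)] Over all schedules with at most $n$ epochs, the optimal rate
for the last average is
\begin{equation}
\label{eq:intro-general}
    \frac1K+\frac{e^{-\Theta(n)}}{\sqrt K},
\end{equation}
up to constant factors. The upper bound is attained by shrinking epochs.
Plain averaging therefore reaches $O(K^{-1})$ with no anchoring,
momentum, or restart test.
\end{enumerate}
For affine iterations a single average already gives $O(K^{-1})$ by
telescoping, so the difficulty is nonlinear. Our main tool is a rigidity
estimate. If the distance between consecutive restart points barely
decreases over a bounded number of equal epochs, then the iterates of the
last of these epochs move nearly along a straight line at constant speed.

Section~2 proves the lower bounds. Section~3 develops the rigidity
estimate and derives the matching upper bounds, and Section~4 concludes.
The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide only absolute
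constants, as does $O(\cdot)$ within proofs.

\section{Lower bounds for the KKT residual of restarted ADMM}

We first reduce the construction of hard problems to that of monotone
operators, and then build three such operators.

\subsection{Restarted ADMM and its two outputs}

The sweep \eqref{eq:sweep} depends on $w$ only through
$p(w):=x+\sigma B_1y$. Hence $p(\mathcal Sw)=Tp(w)$ for a map
$T:\mathcal X\to\mathcal X$. This is the Douglas--Rachford map, which is
firmly nonexpansive \cite{EB} and fixes $p^\star:=p(w^\star)$. Since
$p(\cdot)$ is linear, \eqref{eq:restart} becomes
\begin{equation}
\label{eq:cesaro}
    p^i=C_{m_i}p^{i-1},
    \qquad C_m:=\frac1m\sum_{t=1}^mT^t,
    \qquad p^i:=p(w^i).
\end{equation}
Set $R_0:=\norm{p^0-p^\star}$ and
$c_\sigma:=(\norm{B_1}^2+\sigma^{-2}+(2\sigma)^{-1})^{1/2}$. The
worst-case residuals of the last and the best average are
\[
    \Elast(\mm):=\sup\frac{\norm{\mathcal R(w^n)}}{c_\sigma R_0},
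    \qquad
    \Ebest(\mm):=\sup\min_{1\le i\le n}
    \frac{\norm{\mathcal R(w^i)}}{c_\sigma R_0}.
\]
The suprema range over all problems \eqref{eq:model}, penalties $\sigma$,
KKT points, and initial points with $R_0>0$.

\subsection{Lower bound instances}

For a maximal monotone operator $A$ on $\mathbb R^d$, write
$J:=(I+A)^{-1}$ and $r(u):=\norm{u-Ju}$. Given $u^0$ and a schedule, let
$u^i:=m_i^{-1}\sum_{t=1}^{m_i}J^tu^{i-1}$. The next lemma turns this
iteration into ADMM on a polyhedral problem. It uses Fitzpatrick's
function \cite{Fitz}, in the spirit of Spingarn's partial inverse
\cite{Spingarn}.

\begin{lemma}
\label{lem:realize}
Let $0\in Au^\star$, $\norm{u^0-u^\star}\le1$, and $K\ge1$. There is an
instance of \eqref{eq:model} on $\mathbb R^{2d}$ with polyhedral $f,g$,
constraint $y-z=0$, $\sigma=1$, and $R_0\le\sqrt2$, such that
$\norm{\mathcal R(w^i)}\ge r(u^i)/5$ for all schedules with $|\mm|\le K$
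and all $i$.
\end{lemma}

\begin{proof}
Collect the pairs $(Ju,u-Ju)$ over all iterates and restart points $u$,
including $u^0$, of the finitely many such schedules. Add $(u^\star,0)$.
This gives a finite monotone set $\{(u_j,v_j)\}$. Define
\[
    f(u,v):=\max_j\{\ip{u}{v_j}+\ip{u_j}{v}-\ip{u_j}{v_j}\},
\]
and let $g$ be the indicator function of $\mathbb R^d\times\{0\}$. By
monotonicity, the $j$th term attains the maximum at $(u_j,v_j)$. Thus
$(v_j,u_j)\in\partial f(u_j,v_j)$, that is,
$\prox_f(u_j+v_j,u_j+v_j)=(u_j,v_j)$. In particular,
$y^\star=z^\star=(u^\star,0)$, $x^\star=(0,-u^\star)$ is a KKT point.

Here a sweep reads $z^+=\prox_g(p)$, $x^+=p-z^+$, and
$y^+=\prox_f(2z^+-p)$. Hence $T(u,-u)=(Ju,-Ju)$ for each collected $u$.
Start from $y^0=z^0=(u^0,0)$ and $x^0=(0,-u^0)$. Then $p^i=(u^i,-u^i)$
and $\norm{Tp^i-p^i}=\sqrt2\,r(u^i)$.

For any $w$, let $r_1,r_2,r_3$ be the norms of the blocks of
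$\mathcal R(w)$. Nonexpansiveness of the proximal maps gives
$\norm{z^+-y}\le r_2+2r_3$ and $\norm{y^+-y}\le r_1+2\norm{z^+-y}$.
Therefore
\[
    \norm{Tp-p}=\norm{y^+-z^+}\le r_1+3r_2+6r_3
    \le\sqrt{46}\,\norm{\mathcal R(w)}.\qedhere
\]
\end{proof}

Our first two operators are continuous and monotone, hence maximal. Each
has the form $A=(A_1,A_2)$ with a $2$-Lipschitz component $A_2$. Since
$A(Ju)=u-Ju$, they satisfy
\begin{equation}
\label{eq:component}
    \norm{A_2(u)}\le3r(u).
\end{equation}
The first operator starts from a slow rotation, as in \cite{Chen26}, and
couples it to a fast oscillation that averaging destroys.

\begin{lemma}
\label{lem:rotation}
Let $1\le M\le K$. There are a continuous, monotone, positively
homogeneous operator $A$ on $\mathbb R^4$ and a unit vector $u^0$ with
the following property. If $|\mm|\le K$ and $m_1,\dots,m_i\le M$, then
$r(u^i)\gtrsim(MK)^{-1/2}$. If also $m_i\ge M/2$, then
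$r(u^i)\gtrsim\sqrt M/K$.
\end{lemma}

\begin{proof}
Put $L:=140$ and
\[
    \theta:=\frac1{\sqrt{MK}},\qquad
    \lambda:=\frac{e^{\ii\theta}\cos\theta}{1+1/K},\qquad
    k:=\Bigl\lceil\frac L{M\theta}\Bigr\rceil,\qquad
    \rho:=\frac1{k\sqrt K}.
\]
On $\mathbb C^2$, take $u^0:=(1,0)$ and
\[
    A(a,b):=\bigl((\lambda^{-1}-1)a,\ b-\chi(a)\bigr),
    \qquad
    \chi(se^{\ii\varphi}):=\rho se^{\ii k\varphi}\quad(s\ge0).
\]
We have $\operatorname{Re}(\lambda^{-1}-1)=1/K$, and $\chi$ is Lipschitz
with constant $\rho k=K^{-1/2}$. Hence $A$ is monotone.

The resolvent multiplies $a$ by $\lambda$. For $m\le M$ we have
$m\theta\le1$, and projection onto the direction $e^{\ii(m+1)\theta/2}$
gives $|m^{-1}\sum_{t=1}^m\lambda^t|\ge|\lambda|^m\cos(m\theta/2)$.
Consequently $u^i=(a^i,b^i)$ satisfies
\[
    |a^i|\ge|\lambda|^K\Bigl(1-\frac{\theta^2}8\sum_{j\le i}m_j^2\Bigr)
    \ge\frac1{2e}\cdot\frac78\ge\frac17.
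\]
Thus $r(u^i)\ge|1-\lambda|/7\ge(\sin\theta)/7$. This proves the first
claim, which implies the second when $M<2L$.

Suppose that $M\ge2L$ and $m:=m_i\ge M/2$. Then $\omega:=k\theta$
satisfies $L/M\le\omega\le2L/M\le1$. The iterates of epoch $i$ obey
$b_{t-1}-b_t=b_t-\chi(a_t)$, and $|b|\le\rho$ throughout the run.
Moreover, $\chi(a_t)$ is a geometric sequence with ratio
$|\lambda|e^{\ii\omega}$. Summing over the epoch yields
\[
    |b^i|\le\frac{2\rho}{m\sin\omega}+\frac{2\rho}m
    \le\frac{10\rho}L=\frac\rho{14}.
\]
Since $|\chi(a^i)|\ge\rho/7$, \eqref{eq:component} gives
$r(u^i)\ge\rho/42$. Finally,
$\rho=\theta/(\omega\sqrt K)\ge\sqrt M/(2LK)$.
\end{proof}

The second operator has a nonlinearity that the iterates meet only in the
last epoch.

\begin{lemma}
\label{lem:last}
Let $|\mm|\le K$ and $m_n=\max_im_i$. There are a maximal monotone $A$
with $A(0)=0$ and a unit vector $u^0$ such that $r(u^n)\gtrsim K^{-1/2}$.
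\end{lemma}

\begin{proof}
Write $m:=m_n$. By Lemma~\ref{lem:rotation} we may assume $m\ge10$. Put
$D:=\lceil100\sqrt{mK}\rceil$ and $h:=1/(2D)$.

\paragraph{A linear problem.}
Let $S$ be the cyclic shift on $\mathbb R^d$, where $d>2K+4D$ is odd. The
invertible map $P:=(I+S)/2$ is the resolvent of the monotone linear map
$A_0:=P^{-1}-I$. Let $a^0$ have $D$ consecutive entries equal to
$D^{-1/2}$ and all other entries zero. Run the schedule with $P$.

The $t$th iterate of epoch $i$ equals $\mathbb E[S^Xa^0]$. Here $X$
counts the heads in $U_1+\dots+U_{i-1}+t$ fair coin tosses, and the $U_j$
are independent and uniform on $\{1,\dots,m_j\}$. Thus
\[
    \operatorname{Var}X\le K/4+mK/48\le(D/100)^2.
\]
Call $\mathbb EX$ the \emph{position} of the iterate. Positions increase
along the restart points, and they increase by at most $m/2\le D/200$
within an epoch. Let $\nu$ be the position of $a^{n-1}$, and set
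\[
    j_*:=\lceil\nu+D/2\rceil,\qquad q:=S^{j_*}a^0,\qquad
    \ell(a):=\ip qa.
\]
At any iterate, $\ell=\mathbb E\,G(X)$ with $G(j):=(1-|j-j_*|/D)_+$. One
step of $P$ changes $\ell$ by $\frac12\mathbb E[G(X+1)-G(X)]\le h$. If
the position is within $D/4$ of $\nu$, Chebyshev's inequality gives
$\mathbb P(|X-\nu|\ge D/2)\le0.0016$. The change is then at least
$0.99h$.

We claim that all iterates of the first $n-1$ epochs satisfy
\begin{equation}
\label{eq:wall}
    \ell\le\ell_0:=\ell(a^{n-1})+0.6mh.
\end{equation}
Suppose that epoch $i<n$ starts at a position of at least $\nu-D/4$. Then
\[
    \ell(a^{n-1})\ge\ell(a^i)\ge\ell(a^{i-1})+0.49m_ih,
\]
while its iterates satisfy $\ell\le\ell(a^{i-1})+m_ih$. This gives
\eqref{eq:wall}. Otherwise its iterates have positions at most $\nu-D/5$,
where $G\le G(\nu)-0.2$. Since $|\mathbb EG(X)-G(\mathbb EX)|\le0.01$,
\eqref{eq:wall} follows again.

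\paragraph{The perturbation.}
Put $\kappa:=(10m)^{-1/2}$ and $\psi(a):=\kappa(\ell(a)-\ell_0)_+$. On
$\mathbb R^d\times\mathbb R$, take $u^0:=(a^0,0)$ and
\[
    A(a,b):=\bigl(A_0a+\kappa\psi(a)q,\ b-\psi(a)\bigr).
\]
For differences between two points,
$\ip{\Delta A}{\Delta u}\ge(\Delta\psi)^2+(\Delta b)^2-\Delta\psi\,\Delta b\ge0$.
Also $A(0)=0$, because $\ell_0>0$. By \eqref{eq:wall}, the first $n-1$
epochs are unchanged and have $b=0$.

In the last epoch, the added term $\kappa\psi q$ has norm at most $0.04h$
along the linear orbit $P^ta^{n-1}$. The resolvent of the first component
is nonexpansive, so the true iterates satisfy
$\norm{a_t-P^ta^{n-1}}\le0.04th$. Hence
\[
    0.95th\le\ell(a_t)-\ell(a^{n-1})\le1.04th,\qquad1\le t\le m.
\]
As $1.04(m+1)/2<0.6m$, the average has $\psi(a^n)=0$. On the other hand,
$b_t=(b_{t-1}+\psi(a_t))/2\ge0$, and $\psi(a_t)\ge0.16\kappa mh$ for
$t\ge0.8m$. Therefore $A_2(u^n)=b^n\gtrsim\sqrt m\,h\gtrsim K^{-1/2}$,
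and \eqref{eq:component} applies.
\end{proof}

The third operator shows that each restart can improve the worst case by
only a constant factor.

\begin{lemma}
\label{lem:few}
There is an absolute constant $c_1>0$ with the following property. For
each schedule with $n$ epochs and $|\mm|\le K$, there are a maximal
monotone $A$ and a point $u^0$ within distance $1$ of a zero of $A$ such
that $r(u^n)\gtrsim e^{-c_1n}K^{-1/2}$.
\end{lemma}

\begin{proof}
We use absolute constants $\mu\in(0,1)$ and $L\ge1$, fixed below. Divide
the epochs into consecutive groups. If the current group has accumulated
$s$ sweeps and the next epoch has length $m\ge L(s+1)$, that epoch joins
and closes the group. Otherwise it joins the group, which stays open.
This produces $G\le n$ closed groups and a possibly empty remainder of
$s_*$ sweeps, where $s_*+1\le(L+1)^n$.

\paragraph{One closed group.}
Let $m$ be the length of its closing epoch. Put
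$\alpha_j:=\mu+2\pi\ii j$ for $j=1,2$, and let
$B:=\operatorname{diag}(e^{\alpha_j/m}-1)$ on $\mathbb C^2$. This
operator is monotone when $L$ is large in terms of $\mu$. Run the epochs
of the group with the resolvent of $B$, starting from $\mathbf1=(1,1)$.

Each step has length $O(1/m)$, so all points before the closing epoch are
$\mathbf1+O(1/L)$. Hence every iterate $a$ of the group has coordinates
$e^{-\alpha_jt}+O(1/L)$ for some $t\in[0,1]$. The final average $\bar a$
has coordinates $(1-e^{-\mu})/\alpha_j+O(1/L)$. Using
$\alpha_j/\bar\alpha_j=-1+O(\mu)$, we obtain
\begin{align*}
    m\ip{Ba}{a-\bar a}
    &=\sum_{j=1}^2\Bigl(\mu e^{-2\mu t}-(1-e^{-\mu})
      \operatorname{Re}\frac{\alpha_je^{-\alpha_jt}}{\bar\alpha_j}\Bigr)
      +O(1/L)\\
    &=\mu(2+\cos2\pi t+\cos4\pi t)+O(\mu^2)+O(1/L).
\end{align*}
Note that $\cos\varphi+\cos2\varphi\ge-9/8$. We can therefore fix $\mu$
small and then $L$ large so that $m\ip{Ba}{a-\bar a}\ge\mu/2$ and
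$m\norm B\le15$.

For group number $j$, put $\varepsilon_j:=(\mu/120)^{j-1}/(9K)$ and
$\rho:=\sqrt{\varepsilon_jm}$. Record the monotone set of pairs
$(\xi,v):=(\rho(a-\mathbf1),\rho Ba)$ over all iterates of the group. With
$\bar\xi_j:=\rho(\bar a-\mathbf1)$, these pairs satisfy
\begin{equation}
\label{eq:slack}
    \ip v{\xi-\bar\xi_j}\ge\frac\mu2\varepsilon_j,\qquad
    \ip v\xi\ge-60\varepsilon_j,\qquad
    \norm{\bar\xi_j}^2\le8\varepsilon_jm.
\end{equation}

\paragraph{Joining the groups.}
Regard the remainder as group $G+1$, and put
$\delta:=(\varepsilon_{G+1}/(s_*+1))^{1/2}$. Record the real pairs
$(\xi,\delta)$ for $-(s_*+1)\delta\le\xi\le0$, together with
$(-(s_*+1)\delta,0)$. They form a monotone set with
$v\xi\ge-\varepsilon_{G+1}$.

In the orthogonal sum of the $G+1$ spaces, embed each pair of group $j$
as
\[
    \bigl((\bar\xi_1,\dots,\bar\xi_{j-1},\xi,0,\dots,0),\
    (0,\dots,0,v,0,\dots,0)\bigr).
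\]
For pairs from groups $j<j'$, the monotonicity product is
\[
    \ip v{\xi-\bar\xi_j}+\ip{v'}{\xi'}
    \ge\frac\mu2\varepsilon_j-60\varepsilon_{j'}\ge0.
\]
Let $A$ be a maximal monotone extension of this set, and take $u^0:=0$.
The restarted iteration follows the recorded pairs. It ends with last
coordinate in $[-s_*\delta,0]$, so $r(u^n)=\delta$. By \eqref{eq:slack},
the recorded zero has squared norm at most $(8K+1)/(9K)\le1$. Finally,
$\delta^2\ge(\mu/(120(L+1)))^n/(9K)$.
\end{proof}

\subsection{Complexity lower bounds}

\begin{theorem}
\label{thm:lower}
Let $\mm=(m_1,\dots,m_n)$ satisfy $|\mm|\le K$. The following bounds hold
already on polyhedral consensus problems with $\sigma=1$.
\begin{enumerate}
\item[(a)] If all $m_i=m$, then
$\Ebest(\mm)\gtrsim(mK)^{-1/2}+\sqrt m/K$.
\item[(b)] If $m_1\le\dots\le m_n$, then $\Elast(\mm)\gtrsim K^{-1/2}$
and $\Ebest(\mm)\gtrsim K^{-3/4}$.
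\item[(c)] In all cases,
$\Elast(\mm)\gtrsim K^{-1}+e^{-c_1n}K^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:realize}, it suffices to bound $r(u^i)$ from below.
Part (a) is Lemma~\ref{lem:rotation} with $M=m$. Part (c) follows from
Lemma~\ref{lem:rotation} with $M=K$ and Lemma~\ref{lem:few}. The first
bound in (b) is Lemma~\ref{lem:last}.

For the second bound in (b), take the direct sum of the operators of
Lemma~\ref{lem:rotation} for
\[
    M_j:=\min\{2^j\sqrt K,K\},\qquad0\le j\le\lceil\log_2\sqrt K\rceil.
\]
Scale the $j$th initial vector by $2^{-(j+1)/2}$, so that
$\norm{u^0}\le1$. Given $i$, let $j$ be least with $m_i\le M_j$. Then
$m_1,\dots,m_i\le M_j$. If $j=0$, we get
$r(u^i)\gtrsim(M_0K)^{-1/2}=K^{-3/4}$. If $j\ge1$, then
$M_j\ge m_i>2^{j-1}\sqrt K\ge M_j/2$. By homogeneity,
$r(u^i)\gtrsim2^{-j/2}\sqrt{M_j}/K\gtrsim K^{-3/4}$.
\end{proof}

\begin{remark}[Scope of the lower bounds]
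As in \cite{Chen26}, the instances depend on $K$. Those for part (a) lie
in the fixed space $\mathbb R^8$. The instance for the $K^{-3/4}$ bound
does not depend on the schedule, so that bound also covers nondecreasing
lengths chosen adaptively. Lemmas~\ref{lem:last} and~\ref{lem:few}
concern predetermined schedules. We make no claim about outputs other
than the epoch averages, or about schemes that change $\sigma$.
\end{remark}

\section{Matching upper bounds: fixed and shrinking periods}

We now analyze \eqref{eq:cesaro}. Write $\avg_t$ for the average over
$1\le t\le m$.

\subsection{From restart displacements to the KKT residual}

For an epoch of length $m$ starting at $p$, define its \emph{speed} and
its \emph{gap} by
\[
    v_m(p):=\frac{2\norm{C_mp-p}}{m+1},\qquad
    \Gamma_m(p):=\frac{\norm{p-C_mp}^2-\norm{T^mp-C_mp}^2}m.
\]
The map $C_m$ is nonexpansive and fixes $p^\star$. Hence every restart
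point $p$ satisfies
\begin{equation}
\label{eq:basic}
    \norm{p-p^\star}\le R_0,\qquad
    v_m(C_mp)\le v_m(p)\le4R_0/m.
\end{equation}
The next lemma collects two standard computations. The first goes back to
Br\'ezis and Browder \cite{BB}. The second is the averaging argument
behind ergodic $\varepsilon$-KKT certificates \cite{MS,Chen25}.

\begin{lemma}
\label{lem:gap}
For all $m,m'\ge1$, all $p$, and all $w$,
\begin{gather}
    v_{m'}(C_mp)^2\le\norm{TC_mp-C_mp}^2\le\Gamma_m(p)\le m\,v_m(p)^2,
    \label{eq:gap}\\
    \norm{\mathcal R(\avg_t\mathcal S^tw)}^2
    \le c_\sigma^2\,\Gamma_m(p(w)).
    \label{eq:gap-kkt}
\end{gather}
\end{lemma}

\begin{proof}
Write $p_t:=T^tp$, and let bars denote averages. Then
\[
    \norm{T\bar p-\bar p}^2+\avg_t\norm{p_t-\bar p}^2
    =\avg_t\norm{T\bar p-p_t}^2
    \le\avg_t\norm{\bar p-p_{t-1}}^2.
\]
This is the middle inequality of \eqref{eq:gap}. The first follows from
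$\norm{T^tq-q}\le t\norm{Tq-q}$, and the last from $m+1\le2m$.

Next let $(y_t,z_t,x_t):=\mathcal S^tw$ and $p=p(w)$. Put
$d_t:=p_t-p_{t-1}=\sigma(B_1y_t+B_2z_t-c)$. The optimality conditions of
\eqref{eq:sweep} are
\[
    \phi_t:=-B_1^*(x_t+d_t)\in\partial f(y_t),\qquad
    \psi_t:=-B_2^*x_t\in\partial g(z_t).
\]
Set $\varepsilon_f:=\avg_t\ip{y_t-\bar y}{\phi_t-\bar\phi}$ and
$y':=\prox_f(\bar y+\bar\phi)$. Average the monotonicity inequality
between $(y_t,\phi_t)$ and $(y',\bar y+\bar\phi-y')$. This gives
$\norm{\bar y-y'}^2\le\varepsilon_f$. Define $\varepsilon_g$ in the same
way and argue likewise. It follows that
\[
    \norm{\mathcal R(\bar w)}\le\sqrt{\varepsilon_f+\varepsilon_g}
    +(\norm{B_1}^2+\sigma^{-2})^{1/2}\norm{\bar d}.
\]
Moreover,
\[
    2\sigma(\varepsilon_f+\varepsilon_g)
    =-2\avg_t\ip{d_t}{p_t-\bar p}
    =\Gamma_m(p)-\avg_t\norm{d_t}^2
    \le\Gamma_m(p)-\norm{\bar d}^2.
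\]
The Cauchy--Schwarz inequality now gives \eqref{eq:gap-kkt}.
\end{proof}

\subsection{Rigidity of repeated averaging}

In this subsection, $T$ is any nonexpansive map on a real Hilbert space.
Fix $m\ge100$ and put $\tau_t:=2t/(m+1)$. For an epoch starting at $p$,
write $p_t:=T^tp$, $p^+:=C_mp$, and $b:=p^+-p$. Define
\[
    \zeta_t:=p_t-p-\tau_tb,\qquad
    \gamma_t:=T^tp^+-p_t-b,\qquad
    \delta_t:=\norm b^2-\norm{b+\gamma_t}^2.
\]
Thus $\zeta_t$ is the deviation from uniform straight motion, and
$\zeta_0=\avg_t\zeta_t=0$. Let $Z(p):=\avg_t\norm{\zeta_t}^2$. The
sequence $\delta_t$ is nonnegative and nondecreasing. For $k\le m$ and
$\bar\gamma:=k^{-1}\sum_{t=1}^k\gamma_t$, we have
\begin{equation}
\label{eq:drop}
    \norm b^2-\norm{b+\bar\gamma}^2
    =\frac1k\sum_{t=1}^k\bigl(\delta_t+\norm{\gamma_t-\bar\gamma}^2\bigr).
\end{equation}
When $k=m$, the vector $b+\bar\gamma$ is the next displacement
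$C_mp^+-p^+$.

We also need a variant of Zarantonello's inequality \cite{Zar}. For a
nonexpansive map $F$ and $\alpha\in[0,1]$,
\begin{equation}
\label{eq:interp}
\begin{aligned}
    \norm{Fu-(1-\alpha)Fq-\alpha Fq'}^2
    &\le\norm{u-(1-\alpha)q-\alpha q'}^2\\
    &\quad+\alpha(1-\alpha)\bigl(\norm{q-q'}^2-\norm{Fq-Fq'}^2\bigr).
\end{aligned}
\end{equation}
It follows by applying, on both sides, the identity
\[
    \norm{u-(1-\alpha)q-\alpha q'}^2
    =(1-\alpha)\norm{u-q}^2+\alpha\norm{u-q'}^2
    -\alpha(1-\alpha)\norm{q-q'}^2.
\]

The following estimate is the core of the paper.

\begin{lemma}
\label{lem:rigid}
There is an absolute integer $N$ such that, with $p^i:=C_m^ip^0$ and
$b_i:=p^{i+1}-p^i$,
\[
    Z(p^N)\lesssim\norm{b_0}^2-\norm{b_N}^2.
\]
\end{lemma}

\begin{proof}
Let $N\ge4$. All implied constants are independent of $N$ until it is
fixed at the end. A superscript $i$ refers to the epoch starting at
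$p^i$. Put
\[
    \epsilon^2:=N\bigl(\norm{b_0}^2-\norm{b_N}^2\bigr),\qquad
    \bar b:=\frac1N\sum_{i=1}^Nb_i,\qquad
    \beta_i:=b_i-\bar b,
\]
and
\[
    \xi_t:=p^N_t-p^{N+1}-(\tau_t-1)\bar b,\qquad
    W^2:=\frac1{m^2}\sum_{t=1}^mt\norm{\xi_t}^2,\qquad
    U:=W+\epsilon.
\]
Note that $\avg_t\xi_t=0$.

\paragraph{Comparing neighboring epochs.}
For $0\le i\le N$, we have
\begin{equation}
\label{eq:shape}
    p^i_t=p^{i+1}+(\tau_t-1)\bar b+\xi_t+e^i_t,\qquad
    e^i_t:=-\sum_{j=i}^{N-1}\bigl(\gamma^j_t-\avg_s\gamma^j_s\bigr).
\end{equation}
By \eqref{eq:drop}, $\avg_t\norm{e^i_t}^2\le\epsilon^2$, and
$\avg_t\delta^i_t\le\epsilon^2$ for $i<N$.

Let $0\le i\le N-2$ and $s,h\ge1$ with $s+h\le m$. Apply
\eqref{eq:interp} with $F=T^s$, $u=p^i_h$, and
\[
    (q,q',\alpha)=
    \begin{cases}
        (p^i,p^{i+1},\tau_h),&\tau_h\le1,\\
        (p^{i+1},p^{i+2},\tau_h-1),&\tau_h>1.
    \end{cases}
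\]
Take square roots and substitute \eqref{eq:shape}. The terms in $\bar b$
cancel, leaving
\begin{equation}
\label{eq:key}
    \norm{\xi_{s+h}-\xi_s-P_{i,h}}
    \le\norm{\xi_h+Q_{i,h}}+\epsilon_i(s,h),
\end{equation}
where
\begin{align*}
    P_{i,h}&:=\min\{\tau_h,1\}\beta_{i+1}+(\tau_h-1)_+\beta_{i+2},\\
    Q_{i,h}&:=(1-\tau_h)_+\beta_i-(\tau_h-1)_+\beta_{i+1},\\
    \epsilon_i(s,h)&:=\norm{e^i_{s+h}}+\norm{e^i_h}
      +\sum_{j=0}^2\norm{e^{i+j}_s}+(\delta^i_s+\delta^{i+1}_s)^{1/2}.
\end{align*}
Write $\sum'$ for $m^{-2}$ times the sum over these pairs $(s,h)$. Then
$\sum'\epsilon_i(s,h)^2\lesssim\epsilon^2$.

\paragraph{A rough bound.}
We claim that
\begin{equation}
\label{eq:rough}
    \max_{1\le i\le N}\norm{\beta_i}\lesssim U,\qquad
    \avg_t\norm{\xi_t}^2\lesssim U^2.
\end{equation}
Fix $i\le N-2$, and let $I_1:=(0,1/20]$ and $I_2:=[2/5,1/2]$. For
$j=1,2$, there are $\gtrsim m^2$ pairs with $m/8\le s\le m/5$ and
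$\tau_h-1\in I_j$. For all of them, $s$, $h$, and $s+h$ lie in $[m/8,m]$.
Hence one such pair satisfies
\[
    \norm{\xi_s}+\norm{\xi_h}+\norm{\xi_{s+h}}+\epsilon_i(s,h)\lesssim U.
\]
By \eqref{eq:key}, there are numbers $\alpha_j\in I_j$ with
\[
    \norm{\beta_{i+1}+\alpha_j\beta_{i+2}}
    \le\alpha_j\norm{\beta_{i+1}}+O(U),\qquad j=1,2.
\]
Eliminating $\beta_{i+2}$ gives
$(\alpha_2-\alpha_1-2\alpha_1\alpha_2)\norm{\beta_{i+1}}\lesssim U$. The
coefficient is at least $3/10$. This bounds $\beta_{i+1}$, and the case
$j=2$ then bounds $\beta_{i+2}$.

The indices $t\ge m/8$ contribute at most $8W^2$ to
$\avg_t\norm{\xi_t}^2$. For $s<m/8$ and $1<\tau_h\le3/2$, \eqref{eq:key}
gives
\[
    \norm{\xi_s}\le\norm{\xi_{s+h}}+\norm{\xi_h}+\epsilon_0(s,h)+O(U).
\]
Squaring and averaging over these pairs completes the proof of
\eqref{eq:rough}.

\paragraph{Averaging over the epochs.}
Square \eqref{eq:key}, apply $\sum'$, and take the average $\avg_i$ over
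$1\le i\le N-2$. By \eqref{eq:rough}, the terms involving $\epsilon_i$
contribute $O(\epsilon U)$. Since $\sum_{i=1}^N\beta_i=0$, both
$\avg_iP_{i,h}$ and $\avg_iQ_{i,h}$ are $O(U/N)$. The cross terms with
$\xi$ therefore contribute $O(U^2/N)$. Since $\avg_t\xi_t=0$,
\[
    {\sum}'\bigl(\norm{\xi_{s+h}-\xi_s}^2-\norm{\xi_h}^2\bigr)
    =\frac1m\sum_{t=1}^m\norm{\xi_t}^2
     -\frac1{m^2}\sum_{h=1}^m(m-h)\norm{\xi_h}^2=W^2.
\]
We arrive at
\begin{equation}
\label{eq:averaged}
    W^2+{\sum}'\avg_i\bigl(\norm{P_{i,h}}^2-\norm{Q_{i,h}}^2\bigr)
    \lesssim U^2/N+\epsilon U.
\end{equation}

Let $V:=N^{-1}\sum_{i=1}^N\norm{\beta_i}^2$. Then
$\avg_i\norm{\beta_{i+j}}^2=V+O(U^2/N)$ for $j=0,1,2$. When $\tau_h>1$,
we also use
$2\ip{\beta_{i+1}}{\beta_{i+2}}\ge-\norm{\beta_{i+1}}^2-\norm{\beta_{i+2}}^2$.
For every $h$, this gives
\[
    \avg_i\bigl(\norm{P_{i,h}}^2-\norm{Q_{i,h}}^2\bigr)
    \ge(1-2|\tau_h-1|)V-O(U^2/N).
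\]
By the symmetry $h\mapsto m+1-h$,
\[
    \sum_{h=1}^m(m-h)(1-2|\tau_h-1|)
    =\frac{m-1}2\Bigl(m-\frac{2\lfloor m^2/2\rfloor}{m+1}\Bigr)\ge0.
\]
Thus \eqref{eq:averaged} yields
$W^2\lesssim(W+\epsilon)^2/N+\epsilon(W+\epsilon)$. For a sufficiently
large absolute $N$, it follows that $U\lesssim\epsilon$. Finally,
$\zeta^N_t=\xi_t-(\tau_t-1)\beta_N$, so \eqref{eq:rough} gives
$Z(p^N)\lesssim\epsilon^2$.
\end{proof}

The next lemma makes this estimate pointwise. It also bounds
$\ip b{\zeta_t}$ by a quantity of second order in the deviation, which
the Cauchy--Schwarz inequality would not do.

\begin{lemma}
\label{lem:pointwise}
Let $E:=Z(p)+\delta_{\lfloor3m/4\rfloor}$. For $0\le t\le m$ and
$0\le s\le3m/4$,
\[
    \norm{\zeta_t}^2+\norm{\gamma_s}^2+|\ip b{\zeta_t}|\lesssim E.
\]
\end{lemma}

\begin{proof}
Let $s\le3m/4$, $s+h\le m$, and $\tau_h\le1$. Apply \eqref{eq:interp}
with $F=T^s$ and $(u,q,q',\alpha)=(p_h,p,p^+,\tau_h)$. This gives
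\begin{equation}
\label{eq:local}
    \norm{\zeta_{s+h}-\zeta_s-\tau_h\gamma_s}\le\norm{\zeta_h}+\sqrt E.
\end{equation}
For fixed $s$, each of the intervals $[1,m/12]$ and $[m/6,m/4]$ contains
an $h$ with $\norm{\zeta_h}^2+\norm{\zeta_{s+h}}^2\lesssim E$. The two
values of $\tau_h$ differ by at least $1/7$. Hence
$\norm{\zeta_s}^2+\norm{\gamma_s}^2\lesssim E$. To bound $\zeta_t$ for
$t>3m/4$, use \eqref{eq:local} with $h=k:=\lceil m/4\rceil$ and $s=t-k$.

Now put $a_t:=\ip b{\zeta_t}$. Let $s\le3m/4$, $s+h\le m$, and
$k/2\le h\le3k/2$, so that $1/5\le\tau_h\le4/5$. Nonexpansiveness gives
\[
    \norm{p_{s+h}-p_s}^2\le\norm{p_h-p}^2,\qquad
    \norm{p_{s+h}-T^sp^+}^2\le\norm{p_h-p^+}^2.
\]
Expanding these two inequalities, we find
\begin{align*}
    2\tau_h(a_{s+h}-a_s-a_h)&\le\norm{\zeta_h}^2,\\
    -2(1-\tau_h)\bigl(a_{s+h}-a_s-a_h-\ip b{\gamma_s}\bigr)
    &\le\norm{\zeta_h}^2.
\end{align*}
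Since $-2\ip b{\gamma_s}=\delta_s+\norm{\gamma_s}^2=O(E)$, we conclude
that
\begin{equation}
\label{eq:additive}
    a_{s+h}=a_s+a_h+O(E).
\end{equation}

This relation extends to all $s,h\ge0$ with $s+h\le m$. Indeed, the case
$h=k$ shows that $a_{t+jk}=a_t+ja_k+O(E)$ whenever both indices lie in
$[0,m]$. We may therefore reduce $s$ and $h$ modulo $k$ to the ranges
$[0,k)$ and $[k/2,3k/2)$, where \eqref{eq:additive} is proved.

We finish with a doubling argument, as in Hyers \cite{Hyers}. Sum
\eqref{eq:additive} over $s+h=m$. As $\sum_{t=0}^ma_t=0$, we get
$a_m=O(E)$. Let $a_*:=\max_t|a_t|$. For $t\le m/2$, the relation
$2a_t=a_{2t}+O(E)$ gives $|a_t|\le a_*/2+O(E)$. The same bound holds for
$t>m/2$, because $a_t=-a_{m-t}+O(E)$. Hence $a_*\lesssim E$.
\end{proof}

Together, the two lemmas allow the period to be shortened by a fixed
proportion with no increase in speed. The absence of a constant factor is
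essential, because the step will be repeated about $\log K$ times.

\begin{proposition}
\label{prop:shrink}
There is an absolute constant $\eta\in(0,1/100]$ such that, for all $p^0$
and all positive integers $m,m'$ with $(1-\eta)m\le m'\le m$,
\[
    v_{m'}(C_m^{N+1}p^0)\le v_m(p^0).
\]
\end{proposition}

\begin{proof}
If $m<100$, then $m'=m$ and the claim follows from nonexpansiveness of
$C_m$. Let $m\ge100$, and use the notation above for the epoch starting
at $p=p^N$, so that $b=b_N$. Let $\bar\zeta$ and $\bar\gamma$ be averages
over $1\le t\le m'$. Put
\[
    \kappa:=\frac{m'+1}{m+1}\in[1-\eta,1],\qquad
    D:=\norm b^2-\norm{b+\bar\gamma}^2\ge0.
\]
The next displacement is
\[
    b':=C_{m'}p^+-p^+=\kappa b+\bar\gamma+\bar\zeta.
\]

By \eqref{eq:drop} and the monotonicity of $\delta_t$, we have
$\delta_{\lfloor3m/4\rfloor}\lesssim D$. Thus $E\lesssim Z(p)+D$.
Lemma~\ref{lem:pointwise} and \eqref{eq:drop} also give
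$\norm{\bar\gamma}^2\lesssim E+D$. Since
$\bar\zeta=-(m')^{-1}\sum_{t=m'+1}^m\zeta_t$, the same lemma gives
\[
    \norm{\bar\zeta}\lesssim\eta\sqrt E,\qquad
    |\ip b{\bar\zeta}|\lesssim\eta E.
\]
Combine these bounds with the identity
\[
    \norm{\kappa b+\bar\gamma}^2
    =\kappa^2\norm b^2-\kappa D+(1-\kappa)\norm{\bar\gamma}^2.
\]
For an absolute constant $C$, we obtain
\[
    \kappa^{-2}\norm{b'}^2\le\norm{b_N}^2-D+C\eta\bigl(Z(p^N)+D\bigr).
\]
By Lemma~\ref{lem:rigid}, the right-hand side is at most $\norm{b_0}^2$
if $\eta$ is a sufficiently small absolute constant. This is the claim.
\end{proof}

\subsection{Complexity upper bounds}

We return to ADMM, beginning with a fixed period.

\begin{theorem}
\label{thm:fixed}
If $\mm$ consists of $n$ epochs of length $m$ and $K=nm$, then
\[
    \Elast(\mm)\asymp\frac1{\sqrt K},\qquad
    \Ebest(\mm)\asymp\frac1{\sqrt{mK}}+\frac{\sqrt m}K.
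\]
Consequently, over nondecreasing schedules with at most $K$ sweeps, the
smallest values of $\Elast$ and $\Ebest$ are of order $K^{-1/2}$ and
$K^{-3/4}$.
\end{theorem}

\begin{proof}
The lower bounds are in Theorem~\ref{thm:lower}. For the upper bounds,
define $p^i:=C_m^ip^0$ and $b_i:=p^{i+1}-p^i$ for all $i\ge0$. By
\eqref{eq:gap-kkt}, it suffices to estimate $\Gamma_m(p^i)$ for $i<n$.

When $m\ge100$, let $E_i$ be the quantity $E$ of
Lemma~\ref{lem:pointwise} at $p^i$. Lemma~\ref{lem:rigid} and
\eqref{eq:drop} give $E_i\lesssim\norm{b_{i-N}}^2-\norm{b_{i+1}}^2$ for
$i\ge N$. Hence
\begin{equation}
\label{eq:tail}
    \sum_{i\ge j}E_i\lesssim\norm{b_{j-N}}^2,\qquad j\ge N.
\end{equation}

\paragraph{Last average.}
Put $F_i:=\norm{p^i-p^\star}^2-\norm{p^{i+1}-p^\star}^2$, so that
$\sum_iF_i\le R_0^2$. Suppose first that $m\ge100$. Nonexpansiveness
gives
\[
    F_i\ge\avg_t\norm{p^i_t-p^{i+1}}^2
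    =\avg_t\norm{(\tau_t-1)b_i+\zeta^i_t}^2.
\]
Since $\avg_t(\tau_t-1)^2\ge1/4$, we get $\norm{b_i}^2\lesssim F_i+E_i$.
If $m<100$, use $\norm{p^{i+1}-p^\star}\le\norm{Tp^i-p^\star}$ and firm
nonexpansiveness. They give
$\norm{b_i}^2\lesssim\norm{Tp^i-p^i}^2\le F_i$.

In both cases $\sum_i\norm{b_i}^2\lesssim R_0^2$, by \eqref{eq:tail} and
$\norm{b_i}\le2R_0$. The terms are nonincreasing, so
\begin{equation}
\label{eq:displacement}
    \norm{b_i}^2\lesssim\frac{R_0^2}{i+1},\qquad
    \Gamma_m(p^{n-1})\le\frac{\norm{b_{n-1}}^2}m\lesssim\frac{R_0^2}K.
\end{equation}

\paragraph{Best average.}
If $m<100$ or $n<4N$, the required bound follows from
\eqref{eq:displacement}. Otherwise Lemma~\ref{lem:pointwise} gives
\[
    \Gamma_m(p^i)
    =\frac{\norm{b_i}^2-\norm{(\tau_m-1)b_i+\zeta^i_m}^2}m
    \le\frac{4\norm{b_i}^2}{(m+1)^2}+\frac{2|\ip{b_i}{\zeta^i_m}|}m
    \lesssim\frac{\norm{b_i}^2}{m^2}+\frac{E_i}m.
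\]
Average over $n/2\le i<n$, and use \eqref{eq:tail} and
\eqref{eq:displacement}. We obtain
\[
    \min_{i<n}\Gamma_m(p^i)
    \lesssim\frac{R_0^2}{m^2n}+\frac{R_0^2}{mn^2}
    =R_0^2\Bigl(\frac1{mK}+\frac m{K^2}\Bigr).
\]
For the final assertion, take $m=n=\lfloor\sqrt K\rfloor$ and apply
Theorem~\ref{thm:lower}(b).
\end{proof}

Shrinking periods overcome both barriers.

\begin{theorem}
\label{thm:shrinking}
Let $K\ge4$.
\begin{enumerate}
\item[(a)] Put $M:=\lfloor K/4\rfloor$. For
$\ell=1,\dots,\lceil M^{1/3}\rceil$ in turn, perform $\ell$ epochs of
length $\lceil M/\ell^3\rceil$. This schedule uses at most $K$ sweeps,
and its last average $w$ satisfies
\[
    \norm{\mathcal R(w)}\lesssim\frac{c_\sigma R_0}K.
\]
\item[(b)] There are absolute constants $c_1,c_2>0$ such that, for every
$n\ge1$,
\[
    \frac1K+\frac{e^{-c_1n}}{\sqrt K}
    \lesssim\min_{\mm}\Elast(\mm)
    \lesssim\frac1K+\frac{e^{-c_2n}}{\sqrt K},
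\]
where $\mm$ ranges over schedules with at most $n$ epochs and $K$ sweeps.
Thus $\Theta(\log K)$ restarts are necessary and sufficient for an
$O(K^{-1})$ bound.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gap}, an epoch of length $m$ and speed $v$ ends with
KKT residual at most $c_\sigma\sqrt m\,v$. We keep the speed at
$O(R_0/K)$ while reducing the length.

\paragraph{The explicit schedule.}
Put $L:=\lceil M^{1/3}\rceil$ and $k_\ell:=\lceil M/\ell^3\rceil$, so
that $k_L=1$. The cost is at most
\[
    \sum_{\ell=1}^L(M/\ell^2+\ell)\le2M+L(L+1)/2\le4M.
\]
Let $s_\ell$ be the speed of the first epoch of stage $\ell$, and put
$\ell_0:=\max\{N+1,\lceil6/\eta\rceil\}$. If $L\le\ell_0$, then $K$ is
bounded by an absolute constant and \eqref{eq:basic} suffices. Otherwise
\eqref{eq:basic} gives $s_{\ell_0}\le4\ell_0^3R_0/M$.

Let $\ell_0\le\ell<L$. We have
\[
    k_{\ell+1}\ge(1-3/\ell)(k_\ell-1)\ge(1-3/\ell-1/k_\ell)k_\ell.
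\]
By Proposition~\ref{prop:shrink} and \eqref{eq:basic}, it follows that
$s_{\ell+1}\le s_\ell$ unless $k_{\ell+1}<k_\ell<2/\eta$. There are at
most $2/\eta$ such exceptional stages. At each of them, \eqref{eq:gap}
gives $s_{\ell+1}\le\sqrt{2/\eta}\,s_\ell$. Hence $s_L\lesssim R_0/K$,
which proves (a).

\paragraph{The geometric schedule.}
The lower bound in (b) is Theorem~\ref{thm:lower}(c). For the upper
bound, put $k_1:=\lfloor\eta K/(2N+2)\rfloor$. If $k_1=0$, then $K$ is
bounded and a single sweep suffices. Otherwise set
$k_{\ell+1}:=\lceil(1-\eta)k_\ell\rceil$ and use each length $N+1$ times.
Stop after $n$ epochs or after the first epoch shorter than $2/\eta$,
whichever comes first.

All lengths used satisfy $k_\ell\le(1-\eta/2)^{\ell-1}k_1$, so the cost
is at most $K$. By Proposition~\ref{prop:shrink} and \eqref{eq:basic},
every epoch has speed at most $4R_0/k_1\lesssim R_0/K$. The last length
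is at most
\[
    \max\bigl\{2/\eta,\ (1-\eta/2)^{n/(N+1)-1}K\bigr\}.
\]
This proves (b).
\end{proof}

\begin{remark}[Scope of the upper bounds]
The speed estimates in Theorem~\ref{thm:shrinking} use only that $T$ is
nonexpansive and has a fixed point. By \eqref{eq:gap}, the schedule in
part (a) therefore gives $\norm{Tp-p}\lesssim R_0/K$ at its last average
for every such map on a Hilbert space. This includes PDHG in its natural
norm. The absolute constants produced by our proofs are large, and we
make no claim about practical performance.
\end{remark}

\section{Conclusion}

We determined how the restart schedule governs the worst-case KKT
residual of ergodic ADMM. With fixed or growing periods, the
$\Omega(K^{-1/2})$ barrier of \cite{Chen26} persists at the last average,
and the optimal rate for the best average is $\Theta(K^{-3/4})$. Halpern
acceleration is thus strictly faster than these schedules in the worst
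case. With slowly shrinking periods, equal-weight averaging itself
attains the optimal $O(K^{-1})$ rate, and a predetermined schedule needs
$\Theta(\log K)$ restarts to do so. Finding shrinking schedules with
small constants remains open.

\end{document}
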